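# Width-independent lower bounds on the weights of recursive networks that implement tree automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hammer, Tiňo and Micheli have shown that a recursive neural network (RecNN) with $n$ neurons and fan-out $k$ is approximately Markovian if its recursive weights lie below a threshold of order $1/(kn)$. Unrestricted weights suffice for all tree automata. We ask by how much the threshold has to be exceeded. Our networks have a single-layer transition function, a bounded Lipschitz activation function and a continuous readout, and they must approximate their target uniformly over all trees. The number of neurons, the input weights and the precision are unrestricted.

We show that the least Frobenius norm of the recursive weights with which a tanh network decides whether an arithmetic expression vanishes modulo a prime $p$ is $(\log p)^{1/2+o(1)}$. For every $k\ge2$ and all large $N$, some tree automaton with two labels and at most $N$ states needs norm $2^{\Omega(\sqrt{\log N})}$. Hence no constant multiple of the threshold suffices for all tree automata. For tanh and fixed fan-out and alphabet, any lower bound beyond $2^{O(\sqrt{\log N})}$ would show that P is not contained in non-uniform $\mathrm{TC}^0$.

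**Keywords:** Recursive Networks, Tree Automata, Small Weights, Lower Bounds

## 1. Introduction

Recursive neural networks process a tree from the leaves to the root, applying the same transition function at every node. They are the continuous counterpart of bottom-up tree automata, and with suitable weights they simulate every such automaton (5, 9). Training, however, usually starts from small weights, and weight decay penalizes their growth. It is therefore of interest which automata can be represented at all under a given bound on the weights.

The lower end of the scale is well understood. Hammer, Tiňo and Micheli (11), extending results for sequences (10), prove that RecNNs with sufficiently small weights are approximated by models which read only the top levels of a tree. Conversely, their Theorem 12 implements every such definite memory model with arbitrarily small recursive weights. The price is paid in the number of neurons and in the sensitivity of the readout. The authors point out that the known simulations of general tree automata assume arbitrary weights.

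This raises the question of how far their Theorem 12 can be extended. Contractivity has to be given up, since contractive networks already fail on very simple regular languages (21). But weights slightly above the contraction threshold, or a thousand times above it, might suffice for all tree automata if width and precision remain free.

To our knowledge, earlier work does not exclude this. The weight estimates in (5, 20) are sufficient conditions for particular encodings. The lower bounds in (1, 9, 13) concern the number of neurons. Width-independent capacity bounds (3, 8) concern networks of finite depth at a prescribed accuracy relative to the size of the weights. In our setting, the relevant information may be kept at an arbitrarily fine scale, a single state may be represented by infinitely many activations, and the network may postpone part of its computation for many levels.

We show that no bound on the weights suffices. Let $\lambda(h)$ be the infimum of the Frobenius norm of the recursive weights over all RecNNs which approximate a classification $h$ uniformly over all trees. Our results are as follows.

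- The zero test for expressions with $+$ and $\times$ modulo a prime $p$ has $\lambda=(\log p)^{1/2+o(1)}$ for tanh networks (Theorem 5 and Corollary 12). Without multiplication, $\lambda$ is bounded independently of $p$ (Lemma 6).
- For fan-out at least two and large $N$, there is an automaton with two labels and at most $N$ states for which $\lambda\ge2^{\sqrt{\log N}/50}$, for every bounded activation function with Lipschitz constant 1 (Theorem 9).
- For tanh and fixed fan-out and alphabet, the order $\sqrt{\log N}$ of this exponent cannot be improved without proving that P is not contained in non-uniform $\mathrm{TC}^0$ (Corollary 13).

Section 2 introduces the models and determines the largest weights which force a classification to be Markovian. Section 3 shows that bounded weights force activations into clusters and applies this to arithmetic expressions. Section 4 proves the general lower bound, and Section 5 contains the converse constructions.

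## 2. Tree-processing models and their weights

Let $\Sigma$ be a finite alphabet. The set $\Sigma_k^*$ of trees with fan-out $k$ consists of the empty tree $\xi$ and all $x(t_1,\dots,t_k)$ with $x\in\Sigma$ and $t_l\in\Sigma_k^*$. A position is a word $\pi$ over $\{1,\dots,k\}$. We write $t|\pi$ for the subtree at $\pi$, which is $\xi$ if the position is absent. The truncation $T_L(t)$ replaces all subtrees at depth $L$ by $\xi$. A function $h$ is *Markovian* if $h=h\circ T_L$ for some $L$.

A *tree automaton* has a finite set of states $Q$, a state $q(\xi)$, and maps $\delta_x:Q^k\to Q$. It assigns states by
$$q(x(t_1,\dots,t_k))=\delta_x(q(t_1),\dots,q(t_k)).$$
It *computes* $h:\Sigma_k^*\to\{0,1\}$ if $h(t)$ depends only on $q(t)$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ is the Frobenius norm of a matrix, and $\log$ has base 2. The activation function $\sigma:\mathbb R\to\mathbb R$ is bounded and has Lipschitz constant 1. A general Lipschitz constant $C$ is covered by reading $CW$ for $W$ below.

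**Definition 1** *A RecNN with $n$ neurons consists of matrices $W^1,\dots,W^k\in\mathbb R^{n\times n}$, vectors $b_x\in\mathbb R^n$ for $x\in\Sigma$, and an initial context $u(\xi)\in\mathbb R^n$. Its activations are*
$$u(x(t_1,\dots,t_k))=\sigma\big(b_x+W^1u(t_1)+\dots+W^ku(t_k)\big),$$
*with $\sigma$ applied to each component. Its recursive weights are $W=(W^1,\dots,W^k)\in\mathbb R^{n\times kn}$.*

This is the transition function of (11). The vectors $b_x$ collect the input weights and the biases.

**Definition 2** *A RecNN implements $h:\Sigma_k^*\to\{0,1\}$ if some continuous $g:\mathbb R^n\to\mathbb R$ satisfies $|g(u(t))-h(t)|\le1/3$ for all trees $t$. We denote by $\lambda(h)$ the infimum of $\|W\|$ over all RecNNs with activation function $\sigma$, of any size, which implement $h$.*

The activations lie in a compact set. By uniform continuity in one direction and Urysohn's lemma in the other, a RecNN implements $h$ if and only if
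$$\inf\{|u(s)-u(t)| : h(s)\ne h(t)\}>0. \tag{$*$}$$
For tanh, $(*)$ allows $g$ to be a network with one hidden layer and $1/3$ to be replaced by any $\epsilon>0$ (14). Thus Definition 2 agrees with the notion used in Theorem 12 of (11). The gap in $(*)$ may be arbitrarily small.

Since $W$ has $kn^2$ entries, every network which implements $h$ has a recursive weight of absolute value at least $\lambda(h)/(n\sqrt k)$. The contraction criterion of (11) requires all these weights to be smaller than $1/(kn)$. Hence $\lambda(h)$ is a lower bound on the factor by which the criterion must be violated. (In (11) the criterion is evaluated for tanh with Lipschitz constant $0.5$. We use the correct value 1.)

For classifications, the criterion can be relaxed by a factor of exactly $k$.

**Lemma 3** *If all recursive weights have absolute value less than $1/n$, then every $h$ implemented by the RecNN is Markovian. For tanh and $|\Sigma|=2$, the bound cannot be replaced by $\gamma/n$ for any $\gamma>1$.*

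**Proof** We have $\rho=\max_l\|W^l\|<1$. Replacing a single subtree at depth $L$ changes the root activation by at most $\rho^L$ times the diameter of the set of activations. For large $L$ this is less than the gap in $(*)$, so $h$ does not change. We obtain $T_L(t)$ from $t$ by a sequence of such replacements.

For the second claim it suffices to give a counterexample with one neuron and an arbitrary weight $\gamma>1$. Let $W^1=\gamma$, let the other recursive weights be zero, and let $u(\xi)=-1$. Give the two labels the biases $0$ and $2\gamma$. Let $u^*>0$ solve $u^*=\tanh(\gamma u^*)$. By induction, $u(t)\ge u^*$ if the second label occurs on the leftmost path, and $u(t)\le-u^*$ otherwise. This classification is not Markovian. $\square$

## 3. Bounded weights do not suffice for arithmetic modulo large primes

A matrix of bounded Frobenius norm need not be a contraction. It is one, however, on a fixed fraction of any finite family of points, in the sense that it shrinks the diameter. The fraction does not depend on the dimension. This is the standard volume estimate for ellipsoids.

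**Lemma 4** *Assume $A$ is a matrix, $\theta>0$, and a family of vectors has diameter at most $d$. Then the family can be divided into at most $2^{15\|A\|^2/\theta^2}$ parts, each of whose images under $A$ has diameter at most $\theta d$.*

**Proof** We may assume that $d=1$ and that the family lies in the unit ball. Put $\eta=\theta/3$, and let $s_1,\dots,s_e$ be the singular values of $A$ which exceed $\eta$. Every image is the sum of a point of an $e$-dimensional ellipsoid $E$ with semi-axes $s_i$ and an orthogonal vector of length at most $\eta$.

Choose a maximal subset of $E$ with pairwise distances greater than $\eta$. The $e$-dimensional balls of radius $\eta/2$ around its points are disjoint and lie in $\frac32E$. Since $3x\le3^{x^2}$ for $x\ge1$, the number of points is at most
$$\prod_{i\le e}\frac{3s_i}{\eta}\le3^{\|A\|^2/\eta^2}\le2^{15\|A\|^2/\theta^2}.$$
For $e=0$ we use the single point $0$. Every image lies within $\sqrt2\,\eta\le\theta/2$ of a chosen point. $\square$

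Passing to one part shrinks the diameter but loses trees. With two children, the loss can be repaired by combining the remaining trees in pairs. Both of our lower bounds alternate these two steps.

Let $p$ be a prime, $k=2$ and $\Sigma=\{+,\times\}$. We read a tree as an arithmetic expression in which $\xi$ stands for 1. Let $q(t)\in\mathbb F_p$ be its value, and let $h_p(t)=1$ if and only if $q(t)=0$. This automaton has $p$ states, all of which occur.

We use the sum-product theorem of Garaev (7): there is an absolute constant $c_0\in(0,1]$ such that every $A\subseteq\mathbb F_p$ with $|A|>p^{2/3}$ satisfies
$$\max\{|A+A|,|A\cdot A|\}\ge c_0\sqrt{p\,|A|}.$$

**Theorem 5** *There is an absolute constant $c_1$ such that, for every $\sigma$ and every prime $p$,*
$$\lambda(h_p)^2\ge\frac{\log p}{1440}-c_1.$$

**Proof** Assume a RecNN implements $h_p$, and put $K=2^{240\|W\|^2}$. It suffices to show that $K\ge c_0p^{1/6}$. Suppose not.

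Call a family of trees with pairwise different values *rich* if it has at least $c_0p^{5/6}$ members. One tree for each residue gives a rich family.

Consider a rich family whose activations have diameter $d$. Apply Lemma 4 with $\theta=1/4$ to the matrix obtained by placing $W^1$ above $W^2$, which has norm $\|W\|$. We obtain a subfamily with a set of values $A$ such that $|A|\ge c_0p^{5/6}/K>p^{2/3}$. On this subfamily, both $W^1u$ and $W^2u$ have diameter at most $d/4$.

By Garaev's theorem there is a label $x\in\{+,\times\}$ such that the trees $x(s,t)$, with $s,t$ in the subfamily, take at least $c_0p^{5/6}$ values. Keeping one tree for each value gives a rich family whose activations have diameter at most $d/2$.

Rich families have at least two members, because $c_0p^{1/6}>K\ge1$. Iterating the construction therefore yields trees $s,t$ with $q(s)\ne q(t)$ and $|u(s)-u(t)|$ arbitrarily small. Choose $t'$ with $q(t')=-q(s)$. Then $h_p$ distinguishes $+(s,t')$ from $+(t,t')$, while their activations differ by at most $\|W\|\,|u(s)-u(t)|$. This contradicts $(*)$. $\square$

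The bound is not caused by the number of states alone. Sums can be handled with cosine couplings of the kind familiar from ring networks (4).

**Lemma 6** *There is an absolute constant $c_2$ such that, for every prime $p\ge3$, the restriction of $h_p$ to the alphabet $\{+\}$ is implemented by a tanh RecNN with $n=p^2$ neurons and recursive weights of absolute value at most $c_2/n$.*

**Proof** Write $C(i)=\cos(2\pi i/p)$ and $f(x)=\tanh(3+x)$. For $s,t\in\mathbb F_p$ define $U(s,t)\in\mathbb R^{p\times p}$ by
$$U(s,t)_{ij}=f(C(i-s)+C(j-t)).$$
Let $X,Y$ be independent copies of $C(i)$ for uniform $i$. They have mean 0 and variance $1/2$. Choose $c>0$ with $f''\le-c$ on $[-2,2]$. Then
$$\kappa:=E[f(X+Y)XY]=E\big[(f(X+Y)-f(X)-f(Y)+f(0))XY\big]\le-c/4.$$
The addition formula for the cosine gives
$$\frac1n\sum_{i',j'}C(i-i'-j')\,U(s,t)_{i'j'}=\kappa\,C(i-s-t),$$
because all terms with a sine of $2\pi(i'-s)/p$ or $2\pi(j'-t)/p$ cancel by symmetry.

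Take bias 3, initial context $U(1,0)$, and
$$W^1_{ij,i'j'}=\frac{C(i-i'-j')}{\kappa n},\qquad W^2_{ij,i'j'}=\frac{C(j-i'-j')}{\kappa n}.$$
By induction, $u(+(t_1,t_2))=U(q(t_1),q(t_2))$. Only finitely many activations occur, and by the identity above each determines the value of the tree. Hence $(*)$ holds. $\square$

## 4. Some tree automata need much larger weights

We now prove a bound which exceeds every power of $\log N$. The automaton hashes long words along a binary tree, as in Merkle's construction (18). Lemma 4 provides words with nearly equal activations, and such words must have the same hash value. If the weights are small, these pairs are recognized by a small circuit. A random hash table admits no such circuit.

Let $k=2$. For an integer $\ell$ put
$$M=2^{2^\ell},\quad a=\lfloor 2^{\ell/2}/20\rfloor,\quad D=2^a,\quad J=11a,\quad m=2^J=D^{11},\quad S=D^{5J}.$$
We take $\ell\ge1$ so large that $a\ge\ell+3$. Then
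$$8m^2\le S,\qquad (20S^2)^3<S^7=2^{385a^2}\le M.$$

The states of the automaton are the binary words of lengths $1,2,4,\dots,2^\ell$, together with a set $R$ of $M^2$ further states. There are at most $2M^2$ states in total. We set $q(\xi)=0$ and use two labels.

- The label $\mathrm{eq}$ yields the state 1 if its two arguments are equal, and 0 otherwise.
- The label $\mathrm{pair}$ concatenates its arguments if they are words of the same length, smaller than $2^\ell$. For all other arguments it yields the entry of a table $\Phi:Q\times Q\to R$, which we choose below.

Let $h(t)=1$ if and only if $q(t)=1$.

A binary word of length $2^j$ has *level* $j$. Given trees $t_0,t_1$ with states $0,1$, define $t_{wv}=\mathrm{pair}(t_w,t_v)$ for words $w,v$ of equal level. The state of $t_w$ does not depend on the choice of $t_0,t_1$, and we denote it by $q(w)$.

Divide the $M$ words of level $\ell$ into two-element sets $P_1,\dots,P_{M/2}$. Let $X_\nu$ be the set of words of level $J$ which are concatenations of words from $P_\nu$. We call a function $\Gamma:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$ a *collision test* if

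1. $\Gamma(w,v)=1$ implies $q(w)=q(v)$, and
2. every $X_\nu$ contains words $w\ne v$ with $\Gamma(w,v)=1$.

In this section, threshold circuits may have arbitrary depth and real weights. Their *size* is the number of inputs plus the number of gates.

**Lemma 7** *The table $\Phi$ can be chosen such that no threshold circuit of size at most $20S^2$ computes a collision test.*

**Proof** There are at most $2^{s^2}$ threshold functions of $s\ge2$ Boolean variables (19). Listing the gates in topological order shows that circuits of size at most $s$ compute at most $2^{s^3}$ functions. For $s=20S^2$ this number is less than $2^M$.

Choose the entries of $\Phi$ independently and uniformly from $R$. Fix a function $\Gamma$ with property 2, and fix an accepted pair $w_\nu\ne v_\nu$ in each $X_\nu$. These choices do not depend on $\Phi$. By the union bound, it suffices to show that
$$\Pr\big[q(w_\nu)=q(v_\nu)\text{ for all }\nu\big]\le2^{-M}.$$

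We proceed in rounds $\nu=1,\dots,M/2$. The *blocks* of round $\nu$ are the different words of level at least $\ell$ obtained from $w_\nu$ and $v_\nu$ by repeated halving, including these two words themselves. We evaluate the blocks in order of increasing level, revealing each entry of $\Phi$ when it is first needed. Call a newly revealed entry a *repeat* if its value equals that of an entry revealed before.

Each round reveals fewer than $2m$ entries, so fewer than $mM$ are revealed altogether. Conditionally on the earlier rounds, a round thus contains a repeat with probability at most
$$2m\cdot\frac{mM}{M^2}=\frac{2m^2}{M}\le\frac14.$$

We claim that, in a round without a repeat, the blocks receive pairwise different states, none of which was the state of a block of an earlier round. This holds for the blocks of level $\ell$, whose states are words of $P_\nu$. Suppose it holds for the blocks evaluated so far. The next block is determined by its two halves, so its pair of arguments has not been used in this round. The arguments did not occur in earlier rounds either. Hence a new entry is revealed. Its value lies in $R$ and is not a repeat, which proves the claim.

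Consequently, $q(w_\nu)=q(v_\nu)$ requires a repeat in round $\nu$. The probability that every round contains one is at most $4^{-M/2}=2^{-M}$. $\square$

The next proof replaces neurons by threshold gates, as is done for bounded-depth sigmoidal circuits in (16). To make the number of gates independent of $n$, we use Maurey's sampling argument (2, 22). To make it independent of the gap in $(*)$, we work at the smallest scale at which the network separates two states.

**Lemma 8** *For any $\Phi$ and $\sigma$, if a RecNN with $\|W\|\le D/2$ implements $h$, then a threshold circuit of size at most $20S^2$ computes a collision test.*

**Proof** *Step 1: the scale.* Put
$$r=\inf\{|u(s)-u(t)| : q(s)\ne q(t)\}.$$
If $q(s)\ne q(t)$, then $t_0=\mathrm{eq}(s,t)$ and $t_1=\mathrm{eq}(t,t)$ have states 0 and 1, and
$$|u(t_0)-u(t_1)|\le\tfrac D2\,|u(s)-u(t)|.$$
Hence $r>0$ by $(*)$. Choose $s,t$ with different states and $|u(s)-u(t)|\le2r$, and use the resulting $t_0,t_1$ to build the trees $t_w$.

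Write $u_w=u(t_w)$ and $b=b_{\mathrm{pair}}$. For words $w,v$ of equal level put
$$z_{wv}=W^1u_w+W^2u_v,\qquad\text{so that}\qquad u_{wv}=\sigma(b+z_{wv}).$$
We have $|u_0-u_1|\le Dr$, and each level increases the diameter by a factor of at most $\sqrt2\,\|W\|\le D$. The activations of level $j$ therefore have diameter at most $D^{j+1}r$.

*Step 2: close pairs.* We show that every $X_\nu$ contains $w\ne v$ with $|z_w-z_v|\le r/4$. Put $K=2^{8D^4}$. The number of words of level $5a$ which are concatenations of words from $P_\nu$ is
$$2^{2^{5a-\ell}}\ge2^{2^{4a+3}}=K.$$

Let $Y$ be any set of at least $K$ words of one level whose activations have diameter at most $d$. The vectors $(u_w,u_v)$, indexed by $Y\times Y$, have diameter at most $\sqrt2\,d$. Apply Lemma 4 to $W$ with $\theta=1/(\sqrt2D)$. It gives at most $2^{7.5D^4}\le K$ parts. Hence there are at least $K$ words $wv$ with $w,v\in Y$ whose vectors $z_{wv}$ have diameter at most $d/D$. The same bound then holds for their activations.

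Applying this $6a$ times, we obtain at least $K$ words in $X_\nu$ whose vectors $z$ have diameter at most $D^{5a+1-6a}r\le r/4$.

*Step 3: sampling one level.* Let $V\in\mathbb R^{2n\times n}$ consist of $W^1$ placed above $W^2$, and let $V_i$ be its $i$th column. Let $\rho_i$ be the length of the $i$th row of $W$. Then $\sum_i|V_i|^2=\sum_i\rho_i^2=\|W\|^2$.

Fix a level $j$ with $1\le j<J$. By Step 1, the $i$th coordinates of the vectors $z_w$ of this level lie in a closed interval $I_i$ of length at most $\rho_iD^Jr$. The Cauchy–Schwarz inequality gives
$$B:=\sum_i|V_i|\,\mathrm{length}(I_i)\le D^{J+2}r.$$
Let $\varphi(z)=\sigma(b+\bar z)$, where $\bar z_i$ is the point of $I_i$ nearest to $z_i$. The map $\varphi$ has Lipschitz constant 1 and satisfies $\varphi(z_w)=u_w$ on level $j$. Since $\sigma$ is absolutely continuous, with $|\sigma'|\le1$ almost everywhere, there is a constant vector $c$ such that for all $z\in\mathbb R^n$
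$$V\varphi(z)=c+\sum_iV_i\int_{I_i}\sigma'(b_i+\tau)\,\mathbf 1[z_i\ge\tau]\,d\tau.$$

We claim that, for any $2^m$ or fewer prescribed points $z$, there is an affine function $\psi_j(z)$ of $S$ indicators of the form $\mathbf 1[z_i\ge\tau]$ such that
$$|\psi_j(z)-V\varphi(z)|\le\epsilon:=3D^{J+2}r\sqrt{m/S}$$
at all these points.

If $B=0$, take $\psi_j=c$. Otherwise draw $(i,\tau)$, with $\tau\in I_i$, according to the density $|V_i|/B$, and put
$$\zeta(z)=B\,\frac{V_i}{|V_i|}\,\sigma'(b_i+\tau)\,\mathbf 1[z_i\ge\tau].$$
Then $|\zeta(z)|\le B$ and $E\zeta(z)=V\varphi(z)-c$. Let $\psi_j$ be $c$ plus the average of $S$ independent copies of $\zeta$.

For fixed $z$, the error has second moment at most $B^2/S$, and hence mean at most $B/\sqrt S$. Changing one copy changes the error by at most $2B/S$. By the bounded differences inequality (17), the error exceeds its mean by $\Delta$ with probability at most $\exp(-S\Delta^2/(2B^2))$. For $\Delta=2B\sqrt{m/S}$ this is $e^{-2m}<2^{-m}$. The union bound proves the claim.

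*Step 4: the circuit.* We define approximations $\tilde y_w=(\tilde y_w^1,\tilde y_w^2)$ of $Vu_w=(W^1u_w,W^2u_w)$ level by level. On level 0, put $\tilde y_w=Vu_w$. This is an affine function of the bit $w$. Given the approximations on level $j-1$, put
$$\tilde z_{wv}=\tilde y_w^1+\tilde y_v^2.$$
If $j<J$, choose $\psi_j$ by Step 3 for the at most $2^m$ points $\tilde z_{wv}$, and put $\tilde y_{wv}=\psi_j(\tilde z_{wv})$.

Let $e_j$ be the maximum of $|\tilde y_w-Vu_w|$ on level $j$. Then $e_0=0$ and
$$e_j\le\epsilon+2\|V\|e_{j-1}\le\epsilon+De_{j-1},$$
so $e_j\le\epsilon(1+D+\dots+D^{j-1})\le D^j\epsilon$. On level $J$ we obtain
$$|\tilde z_w-z_w|\le2e_{J-1}\le D^J\epsilon=3D^{(15-J)/2}\,r\le r/8.$$

Define $\Gamma(w,v)=1$ if and only if $|\tilde z_w-\tilde z_v|\le r/2$. If $\Gamma(w,v)=1$, then
$$|u_w-u_v|\le|z_w-z_v|\le3r/4<r,$$
and so $q(w)=q(v)$. The pairs found in Step 2 are accepted. Thus $\Gamma$ is a collision test.

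It remains to count gates. For each of the two input words, we use $S$ gates at each of the fewer than $m$ nodes of levels $1,\dots,J-1$, one for each indicator in $\psi_j$. These are threshold gates, because $\tilde z$ is an affine function of the gates or input bits of the two children. At the top, $|\tilde z_w-\tilde z_v|^2$ is a quadratic polynomial in $4S$ gate values. It can be compared with $r^2/4$ using $16S^2$ AND gates and one further threshold gate. The size is at most $2m+2mS+16S^2+1\le20S^2$. $\square$

The two lemmas give the main result.

**Theorem 9** *For every $k\ge2$ and all sufficiently large $N$, there is a function $h$, computed by a tree automaton with fan-out $k$, two labels and at most $N$ states, such that*
$$\lambda(h)\ge2^{\sqrt{\log N}/50}$$
*for every bounded activation function with Lipschitz constant 1. In particular, every RecNN with $n$ neurons which implements $h$ has a recursive weight of absolute value at least $2^{\sqrt{\log N}/50}/(n\sqrt k)$.*

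**Proof** Let $k=2$, and choose $\ell$ maximal with $2M^2\le N$. Then $2M^4>N$. With the table from Lemma 7, Lemma 8 gives $\lambda(h)\ge D/2$. Hence, for large $N$,
$$\log\lambda(h)\ge a-1\ge\frac{\sqrt{\log M}}{20}-2\ge\frac{\sqrt{\log N-1}}{40}-2\ge\frac{\sqrt{\log N}}{50}.$$

For $k>2$, let the automaton ignore all children but the first two. Restrict an implementing network to trees whose other children are all empty, and absorb the constant $\sum_{l>2}W^lu(\xi)$ into the biases. This gives a network for the binary case without increasing $\|W\|$. $\square$

## 5. Shallow circuits yield RecNNs with small norm

We now turn to upper bounds, and let $\sigma=\tanh$ throughout this section. First, unrestricted width lets us rescale each neuron separately.

**Lemma 10** *Assume a RecNN implements $h$, and let $d_1,\dots,d_n>0$. Then*
$$\lambda(h)^2\le\sum_{l,i,j}\big(d_iW^l_{ij}/d_j\big)^2.$$

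**Proof** Replace neuron $i$ by $n_i=\lceil Td_i^2\rceil$ copies with the same biases and initial value. Give the weight $W^l_{ij}/n_j$ to each connection from a copy of $j$ to a copy of $i$. Every copy has the activation of its original, so $(*)$ is preserved. The new squared norm is $\sum_{l,i,j}(W^l_{ij})^2n_i/n_j$. Let $T\to\infty$. $\square$

We use this to spread the cost of a few expensive steps over many cheap ones.

In this section, Boolean values are $\pm1$. A circuit is *layered* if its inputs form layer 0, each gate reads only the preceding layer, and the last layer consists of the outputs. A circuit of constant depth can be made layered by inserting copying gates, at the cost of a constant factor in size. We encode $T_H(t)$ by one bit for each position $\pi$ of length less than $H$ and each $x\in\Sigma$, which tells whether the root of $t|\pi$ has label $x$.

**Theorem 11** *Assume $h$ is computed by a tree automaton whose states are encoded by $\beta\ge1$ bits. Let $1\le d\le H$ and $F\ge2$. Assume a layered threshold circuit of depth $d$ computes $q(t)$, for every tree $t$, from $T_H(t)$ and the states $q(t|\pi)$ at the positions of length $H$. Assume it has size at most $F$ and integer weights of absolute value at most $F$. Then*
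$$\lambda(h)\le2\ln(8F^2)\,\sqrt{Hk^H}\;F^{2d/H}\sqrt\beta.$$

**Proof** Append $H-d$ layers of $\beta$ copying gates, so that the output is in layer $H$. The network consists of a *label store* and $H$ *groups*. We first specify the intended value of each neuron on a tree $t$.

- The label store has neurons $(\pi,x)$, which hold the code of $T_H(t)$.
- Group $i$ has a neuron $(\pi,\gamma)$ for every position $\pi$ of length $i-1$ and every gate $\gamma$ of layer $i$. It holds the value of $\gamma$ when the circuit is applied to $t|\pi$.

The initial context consists of the intended values for $\xi$.

For $t=x(t_1,\dots,t_k)$ we have $t|l\pi=t_l|\pi$. Hence the label store obtains the root label from the biases and copies its other bits from the children. For $i\ge2$, the neuron $(l\pi,\gamma)$ of group $i$ applies $\gamma$ to the neurons $(\pi,\cdot)$ of group $i-1$ in child $l$.

Group 1 needs the inputs of the circuit. The root label enters through the biases, and the other labels come from the label stores of the children. The states at depth $H$ of $t$ are the states at depth $H-1$ of the children, which are held in their groups $H$.

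Thus every intended value is a threshold function of intended values of the children. Write it as the sign of an integer-valued affine form plus $1/2$. We replace the sign by $\tanh(G\,\cdot)$, with $G=2\ln(8F^2)$. If every argument is within $1/(4F^2)$ of its intended value, the form changes by at most $1/4$. The output is then within $2e^{-G/2}=1/(4F^2)$ of its intended value. By induction this accuracy holds on all trees. The signs of the label store and of group $H$ determine $q(t)$, so $(*)$ holds.

The groups are connected in a cycle. The weights entering group $i$ from its cyclic predecessor have Frobenius norm at most
$$\omega_i=\begin{cases}Gk^{H/2}F^2&\text{if } i\le d,\\ Gk^{H/2}\sqrt\beta&\text{if } i>d.\end{cases}$$
The geometric mean $\omega$ of these numbers is at most $Gk^{H/2}F^{2d/H}\sqrt\beta$.

Apply Lemma 10, giving all neurons of group $i$ the scale $\prod_{j\le i}(\omega/\omega_j)$. The scale of group $H$ is 1, so each of the $H$ rescaled blocks has norm at most $\omega$. Give a store neuron whose position has length $j$ the scale $T^{H-j}$. Every connection leaving a store neuron leads to a longer position in the store or to group 1, so its rescaled weight tends to zero as $T\to\infty$. There are no other connections. Hence $\lambda(h)\le\sqrt H\,\omega$. $\square$

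As a first consequence, the exponent in Theorem 5 is optimal.

**Corollary 12** *For tanh, $\lambda(h_p)=(\log p)^{1/2+o(1)}$ as the prime $p$ tends to infinity.*

**Proof** The lower bound is Theorem 5. For the upper bound, encode residues in binary with $\beta=\lceil\log p\rceil$ bits, and fix $H$. For each value of $T_H(t)$, expanding the expression writes $q(t)$ as a sum of products of the values at depth $H$. The numbers of terms and factors are bounded in terms of $H$.

Iterated multiplication, iterated addition and division with remainder of binary integers have threshold circuits of constant depth, polynomial size and polynomially bounded integer weights (12). Selecting the result which belongs to $T_H(t)$ takes a constant number of further layers. We obtain a circuit of depth $d$ with $F\le C_H\beta^e$, where $d$ and $e$ do not depend on $H$ or $p$.

For every $H\ge d$, Theorem 11 gives
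$$\lambda(h_p)=O_H\big(\beta^{1/2+2de/H}\log\beta\big).$$
Since $H$ can be arbitrarily large, the claim follows. $\square$

The second consequence concerns Theorem 9. Non-uniform $\mathrm{TC}^0$ is the class of languages with threshold circuits of constant depth, polynomial size and polynomially bounded integer weights. Whether it contains P is a long-standing open problem; see (15) for a recent discussion of lower bounds for this class.

**Corollary 13** *Fix $k$ and $\Sigma$. For tanh, let $\Lambda(N)$ be the maximum of $\lambda(h)$ over all $h$ computed by tree automata with at most $N$ states. Then $\Lambda(N)\le N^{O(1)}$. If P is contained in non-uniform $\mathrm{TC}^0$, then $\Lambda(N)\le2^{O(\sqrt{\log N})}$.*

**Proof** Take $\beta=\lceil\log N\rceil$. For $H=2$, the function required in Theorem 11 has $O(\log N)$ input bits. Disjunctive normal forms give $d=2$ and $F=N^{O(1)}$, which proves the first claim. A polynomial bound is also provided by the classical constructions (5, 9).

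For the second claim, consider the problem of computing a specified bit of $q(t)$ from the description of the automaton, the truncation $T_H(t)$, and the states at depth $H$. This is a form of the tree evaluation problem (6), and it lies in P. For $H=\lceil\sqrt{\log N}\rceil$ its input length is $N^{O(1)}$. Under the hypothesis, fixing the description of the automaton gives circuits with $d=O(1)$ and $F=N^{O(1)}$. For large $N$ we have $d\le H$, and Theorem 11 yields
$$\log\lambda(h)=O\Big(H+\frac{\log N}{H}+\log\log N\Big)=O\big(\sqrt{\log N}\big).\qquad\square$$

## 6. Conclusions

Definite memory tree models can be implemented with arbitrarily small recursive weights if enough neurons are available (11). We have shown that this exchange of weights for neurons does not extend to tree automata, even if the contraction threshold is multiplied by an arbitrary constant. For arithmetic expressions modulo a prime with $\beta$ bits, the infimum of the weight decay penalty $\|W\|^2$ over tanh networks is $\beta^{1+o(1)}$. Other automata with $N$ states need norm $2^{\Omega(\sqrt{\log N})}$. Between the Markovian models and the tree automata there is thus an infinite hierarchy of classes defined by the size of the weights alone.

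The bounds are asymptotic, and we have not optimized the constants. They concern uniform approximation over all trees. They do not apply to trees of bounded height, to approximation in probability, or to acceptance by a threshold without any gap. The upper bounds of Section 5 control the Frobenius norm, but not $n$ times the largest weight.

For tanh, fan-out $k\ge2$ and a fixed alphabet with at least two labels, the worst case over automata with $N$ states lies between $2^{\Omega(\sqrt{\log N})}$ and $N^{O(1)}$. This gap remains open. By Corollary 13, improving the order of the exponent in the lower bound would prove that P is not contained in non-uniform $\mathrm{TC}^0$.
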